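# Computation versus Commutativity: A Dichotomy for Multiple Access Channels and Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver observes a noisy version of a function $g(x_1,x_2)$ of two finite-alphabet inputs and must recover, symbol by symbol, a function $f$ of $g$. Suppose that each observed symbol is replaced by a uniformly random one with probability $\epsilon$. If $g$ is a sum in an abelian group, Körner–Marton coding does the job at cost $O(\epsilon\log(1/\epsilon))$. We prove a converse for arbitrary codes under the average probability of error. Every $g$ has a canonical abelian part. The cost is $O(\epsilon\log(1/\epsilon))$ if $f$ depends only on that part, and is at least a constant times $\sqrt\epsilon$ otherwise. Cost means codebook redundancy on a multiple access channel, and sum rate in distributed coding of a full-support source. Both lower bounds are exponential strong converses. They extend to any discrete memoryless noise, with a Bhattacharyya coefficient in place of $\sqrt\epsilon$. The source coding bound also holds for interactive protocols, even quantum ones without prior entanglement, and for the latter the order $\sqrt\epsilon$ is tight up to a logarithm. For classical codes, the exact order in the non-abelian case remains open.

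**Index Terms**—Function computation, multiple access channel, distributed source coding, abelian group, strong converse, structured code.

## I. Introduction

Consider two senders and a receiver whose observation depends on the inputs only through a function $g(x_1,x_2)$. Zhu, Lim and Gastpar [1] call such a channel a $g$-MAC, and its source coding counterpart $g$-side information. Suppose that the receiver wants the sequence of values of $g$ itself. Without noise, no coding is needed. With a little noise, a few symbols must be corrected, and neither sender knows the sequence that is to be protected.

When $g$ is a sum, the remedy is well known. The senders use the same parity checks, and the parities of the sum are the sums of the parities. This idea of Körner and Marton [2] underlies computation over multiple access channels [3], [5] and distributed coding with abelian group codes [4]. The duality theorems of [1] show that such efficiency is incompatible with multiple access on a matched channel. Those theorems apply to every function $g$, but the good computation codes that illustrate them compute sums. This leaves a prior question: is matching the channel to the function enough, or must the function be a sum?

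There has long been reason to suspect the latter. Elias [8] found obstacles to protecting Boolean operations other than parity by block codes that are processed symbol by symbol. Group codes over non-abelian groups are asymptotically bad [7], and Zamir [6] argued that structured coding fails when the operations involved do not commute. These results concern particular kinds of codes. Heidari, Shirani and Pradhan [9] showed that optimal *codes* for a certain channel with feedback must be nearly linear, which is a different question.

The general converses for function computation [10]–[12] exploit inputs that the function separates in one context and merges in another. This cannot happen when $g$ is injective in each argument. In that case the cut-set bounds, and the bounds obtained from [11] by revealing one source, are at most the equivocation of $g$. They cannot tell the symmetric group $S_3$ from $\mathbb Z_6$.

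In this paper we show that abelian structure is necessary, for all codes and all finite-alphabet functions of two inputs. We attach to $g$ an abelian part $\bar g$. For a group product, this is the image of the product in the abelianization. At noise level $\epsilon$, functions of $\bar g$ cost $O(\epsilon\log(1/\epsilon))$, and every other function of $g$ costs $\Omega(\sqrt\epsilon)$. In particular, distributed encoders can always come within a constant factor of a centralized encoder of $g$ if and only if $g$ is a restriction of an abelian group law.

The proof has two ingredients.

The first is a dimension-free inequality (Theorem 5). It says that for any pair of large codebooks, the distribution of $g(X_1^n,X_2^n)$ is nearly of low degree in the non-abelian directions. The idea that abelian embeddings govern three-wise correlations, the corresponding notion of degree, and induction over coordinates as a way to control it are due to Bhangale, Khot and Minzer [13]; see also [14], [15]. We need a bound that remains useful for sets of exponentially small density, with no restriction on the embeddings. We prove one directly for independent inputs.

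The second ingredient treats the probability of correct decoding as a polynomial in the strength of an artificial perturbation. This follows the polynomial method of communication complexity [16]–[18], where square roots arise for the same reason.

Section II treats the multiple access channel and Section III treats source coding. Section IV proves the inequality, and Section V lists what remains open. All alphabets are finite, logarithms are natural unless marked otherwise, and functions act on sequences element-wise.

## II. Computation over a Multiple Access Channel

Fix a surjective function $g:\mathcal X_1\times\mathcal X_2\to\mathcal S$, a target function $f=\gamma\circ g$, and a channel $V$ from $\mathcal S$ to $\mathcal Y$. The associated $g$-MAC is $W(y|x_1,x_2)=V(y|g(x_1,x_2))$. Our main example of noise is
$$V_\epsilon(y|s)=(1-\epsilon)\mathbf 1\{y=s\}+\epsilon/|\mathcal S|,\qquad y,s\in\mathcal S,\quad 0<\epsilon\le \tfrac12 .$$
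We write $S=g(X_1,X_2)$ and $\theta=1/(|\mathcal X_1||\mathcal X_2|)$.

**Definition 1 (Computation codes [1]).** A computation code consists of codebooks $\mathcal C_k\subseteq\mathcal X_k^n$, $k=1,2$, and a decoder that maps $Y^n$ to an estimate $\hat F^n$. The inputs are independent and uniform on the codebooks. The probability of correct decoding is $P_c=\mathsf P\{\hat F^n=f(X_1^n,X_2^n)\}$. With $R_k=\frac1n\log|\mathcal C_k|$, the *redundancy* of the code is
$$\log|\mathcal X_1|+\log|\mathcal X_2|-R_1-R_2 .$$
Let $\delta^*(V)$ be the infimum of all $\delta$ for which there are codes of redundancy at most $\delta$ with $n\to\infty$ and $P_c\to1$.

**Definition 2 (Abelian part).** A *collision* is a pair of inputs with $g(x_1,x_2)=g(x_1',x_2')$. Let $A_g$ be the abelian group with one generator $[x]$ for each element of the disjoint union of $\mathcal X_1$ and $\mathcal X_2$, and one relation
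$$[x_1]+[x_2]=[x_1']+[x_2']$$
for each collision. The *abelian part* of $g$ is $\bar g(x_1,x_2)=[x_1]+[x_2]\in A_g$.

By construction, $\bar S=\bar g(X_1,X_2)$ is a function of $S$. We write $s\sim s'$ if $s$ and $s'$ give the same value of $\bar S$. Every sum $a_1(x_1)+a_2(x_2)$ in an abelian group that is determined by $g$ is a function of $\bar g$.

We call $g$ *abelian* if $\bar g$ determines $g$. Equivalently, $g$ equals such a sum after a one-to-one relabeling of its values. This is more restrictive than the embeddings of [4], where the sum may contain more information than the function.

**Definition 3 (Non-abelian Bhattacharyya coefficient).** Let
$$Z(V)=\max\Big\{\sum_y\sqrt{V(y|s)V(y|s')}\;:\; s\sim s',\ \gamma(s)\ne\gamma(s')\Big\}.$$
If there is no such pair, that is, if $f$ is a function of $\bar g$, we set $Z(V)=0$.

### A. Main results

**Theorem 1 (MAC converse).** *For every $g$ there is a constant $c_g>0$ with the following property. For every $f=\gamma\circ g$, every $V$ and every $0\le\delta<c_gZ(V)$, there is $E>0$ such that every computation code of length $n$ and redundancy at most $\delta$ has $P_c\le e^{-nE}$. In particular,*
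$$\delta^*(V)\ge c_g\,Z(V).$$

The complementary statement is a form of the Körner–Marton construction [2], [4]. We include its short proof.

**Theorem 2 (MAC achievability).** *For every $g$ there is a constant $K_g$ such that, if $f$ is a function of $\bar g$, then $\delta^*(V)\le K_g\,H(\bar S|Y)$ for every $V$. The entropy is evaluated for independent uniform inputs.*

Fano's inequality gives $H(\bar S|Y)=O(\epsilon\log(1/\epsilon))$ for $V_\epsilon$. If $f$ is not a function of $\bar g$, the terms $y=s$ and $y=s'$ give $Z(V_\epsilon)\ge\sqrt{2\epsilon/|\mathcal S|}$. The two theorems therefore yield a dichotomy.

**Corollary 1.** *Let $f$ be a function of $g$. As $\epsilon\to0$,*
$$\delta^*(V_\epsilon)=\begin{cases}O(\epsilon\log(1/\epsilon))&\text{if $f$ is a function of $\bar g$,}\\[2pt] \Omega(\sqrt\epsilon)&\text{otherwise.}\end{cases}$$
*For $f=g$, the first case holds exactly when $g$ is abelian.*

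**Remark 1.** Theorem 1 assumes no structure on the codebooks. It also requires no minimum distance: the decoder may fail on all but a subexponential fraction of the codeword pairs.

### B. Examples

**Example 1 (Sums).** Modular sums are abelian, and so is $a_1x_1+a_2x_2$ on finite sets of real numbers. Every function of such a $g$ falls in the first case of Corollary 1.

**Example 2 (Binary product).** Let $g=x_1x_2$ on $\{0,1\}^2$. The collisions $g(0,0)=g(0,1)=g(1,0)$ identify the two generators of each user, so $\bar g$ is constant. Computing the product over its own matched channel needs redundancy $\Omega(\sqrt\epsilon)$. Over the mismatched adder channel $g=x_1+x_2\in\{0,1,2\}$, it needs only $O(\epsilon\log(1/\epsilon))$.

**Example 3 (Group products).** Let $g=x_1x_2$ in a finite group $\Gamma$. If $a_1(x_1)+a_2(x_2)=a(x_1x_2)$ in an abelian group, then $a(x_1x_2)+a(1)=a(x_1)+a(x_2)$, so $a-a(1)$ is a homomorphism. Hence $\bar g$ is equivalent to the image of the product in $\Gamma/[\Gamma,\Gamma]$. For a symmetric group, only functions of the sign fall in the first case. For $A_5$, only constants do.

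**Example 4 (Latin squares).** Suppose that a Latin square of order $m$ is abelian. Then $a_1(\mathcal X_1)$, $a_2(\mathcal X_2)$ and their sumset all have $m$ elements, so they are cosets of one subgroup. Thus a Latin square is abelian exactly when relabeling its rows, columns and symbols turns it into the table of an abelian group.

**Table I.** Redundancy under the noise $V_\epsilon$.

| Channel function $g$ | Target $f$ | $\delta^*(V_\epsilon)$ |
|---|---|---|
| $x_1+x_2$ | any function of $g$ | $O(\epsilon\log(1/\epsilon))$ |
| binary product | $g$ | $\Omega(\sqrt\epsilon)$ |
| product in $S_3$ | sign of $g$ | $O(\epsilon\log(1/\epsilon))$ |
| product in $S_3$ | $g$ | $\Omega(\sqrt\epsilon)$ |
| any non-abelian Latin square | $g$ | $\Omega(\sqrt\epsilon)$ |

### C. Proofs

Give $\mathcal X_1\times\mathcal X_2$ the uniform measure. Let $\Pi$ and $\bar\Pi$ be the conditional expectations given $g$ and given $\bar g$. For complex $\rho$, put
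$$T_\rho=\bar\Pi+\rho(\Pi-\bar\Pi).$$
Theorem 5, proved in Section IV, supplies a constant $\kappa=\kappa(g)\in(0,\frac12]$. By that theorem, the symmetry of $T_\rho$, and the Cauchy–Schwarz inequality,
$$\Big|\mathsf E\big[\phi(X_1^n)\,\psi(X_2^n)\;T_{1-t}^{\otimes n}(h\circ g)(X_1^n,X_2^n)\big]\Big|\le1\qquad(t\in\mathbb C,\ |t|\le\kappa). \tag{1}$$
Here the inputs are uniform, and $\phi,\psi,h$ are any complex functions of modulus at most one.

For $0\le t\le1$, the operator $T_{1-t}$ has a probabilistic meaning. Given $S$, let $\tilde S=S$ with probability $1-t$. Otherwise draw $\tilde S$ from the conditional law of $S$ given $\bar S$ under uniform inputs. We call $\tilde S$ the *$t$-perturbation* of $S$. It satisfies
$$\mathsf E[h(\tilde S)\mid X_1,X_2]=T_{1-t}(h\circ g)(X_1,X_2). \tag{2}$$

Assume $Z=Z(V)>0$, which implies $\theta\le\frac12$. Fix a pair $s,s'$ attaining $Z$. Order it so that the outputs with $V(y|s)\le V(y|s')$ contribute at least $Z/2$ to the sum. Define
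$$b(t)=\sum_y\min\{V(y|s),\,tV(y|s')\}.$$
Suppose that $S=s$ is known, $0\le t\le\frac12$, and $Y$ is drawn from $V(\cdot|\tilde S)$. Then $\tilde S=s$ with probability at least $\frac12\ge\theta$, and $\tilde S=s'$ with probability at least $t\theta$. Since $\gamma(s)\neq\gamma(s')$,
$$\text{every estimate of $\gamma(\tilde S)$ from $Y$ errs with probability at least }\theta\,b(t). \tag{3}$$

The next lemma converts (1) and (3) into a converse.

**Lemma 1.** *Let $\alpha>0$ and $0\le R<\alpha\kappa Z/6$. There is $E>0$ such that, for every $n$, every polynomial $\Psi$ with*
$$|\Psi(t)|\le e^{nR}\quad(t\in\mathbb C,\ |t|\le\kappa),\qquad |\Psi(t)|\le e^{-n\alpha b(t)}\quad(0\le t\le\kappa)$$
*satisfies $|\Psi(0)|\le e^{-nE}$.*

*Proof.* Assume $\Psi\not\equiv0$. Put $r=\sqrt\kappa$ and $u(\tau)=\frac1n\log|\Psi(\tau^2)|$. This function is even and subharmonic.

In the upper half-disc of radius $r$, harmonic measure from $\tau$ has density $\frac{\operatorname{Im}\tau}{\pi}k(x,\tau)$ on the diameter, where
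$$k(x,\tau)=\frac1{|x-\tau|^2}-\frac{r^2}{|r^2-x\tau|^2}\ \ge0 .$$
The arc has harmonic measure
$$\frac2\pi\arg\frac{r+\tau}{r-\tau}\le\frac{4r\operatorname{Im}\tau}{\pi(r^2-|\tau|^2)}.$$
Hence, inside the half-disc,
$$u(\tau)\le\frac{\operatorname{Im}\tau}{\pi}\left[\frac{4rR}{r^2-|\tau|^2}-\alpha\int_{-r}^r b(x^2)\,k(x,\tau)\,dx\right]. \tag{4}$$

For $0<v\le v'$, restricting the integral to $x\le x_0=r\sqrt{v/v'}$ gives
$$\int_0^r\min\{v,x^2v'\}\Big(\frac1{x^2}-\frac1{r^2}\Big)dx\ \ge\ \int_0^{x_0}v'\Big(1-\frac{x^2}{r^2}\Big)dx\ \ge\ \frac23\,r\sqrt{vv'} .$$
Summing over outputs, we get $\int_{-r}^r b(x^2)k(x,0)\,dx\ge 2rZ/3$.

By Fatou's lemma, the upper limit of the bracket in (4) as $\tau\to0$ is at most $4R/r-2\alpha rZ/3<0$. The bracket depends on neither $n$ nor $\Psi$. So there are constants $\sigma,c>0$, independent of both, with $u(\tau)\le-c|\operatorname{Im}\tau|$ on the circle $|\tau|=\sigma$. Evenness of $u$ covers the lower half of the circle. The mean value inequality now gives $u(0)\le-2c\sigma/\pi$. ∎

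*Proof of Theorem 1.* Set $c_g=\kappa\theta^2/12$. Given a code, consider the following experiment. Draw the two codewords, apply independent $t$-perturbations to the symbols of $S^n$, and send $\tilde S^n$ through $V$. Let
$$\Psi(t)=\mathsf P\{\hat F^n=\gamma(\tilde S^n)\}.$$
This is a polynomial in $t$, and $\Psi(0)=P_c$.

Let $h(s^n)$ be the probability that the decoder outputs $\gamma(s^n)$ when $s^n$ is sent through $V$. By (2), with the expectation taken over uniform inputs,
$$\Psi(t)=\frac{|\mathcal X_1|^n|\mathcal X_2|^n}{|\mathcal C_1||\mathcal C_2|}\;\mathsf E\big[\mathbf 1_{\mathcal C_1}\mathbf 1_{\mathcal C_2}\,T_{1-t}^{\otimes n}(h\circ g)\big].$$
Therefore (1) gives $|\Psi(t)|\le e^{n\delta}$ for complex $|t|\le\kappa$.

Now let $0\le t\le\kappa$, and let $N$ count the positions with $S_i=s$. Given the codewords, the pairs $(\tilde S_i,Y_i)$ are independent. The best probability of guessing $\gamma(\tilde S^n)$ is then the product of the best single-letter probabilities. By (3) and Jensen's inequality,
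$$0\le\Psi(t)\le\mathsf E\,e^{-\theta b(t)N}\le\big(\mathsf E\,e^{-N}\big)^{\theta b(t)} .$$
The law of the codeword pair has density at most $e^{n\delta}$ with respect to the uniform law. Under the uniform law, $S_i=s$ has probability at least $\theta$. Since $\delta<c_g\le\theta/48$,
$$\mathsf E\,e^{-N}\le e^{n\delta}\big(1-(1-e^{-1})\theta\big)^n\le e^{-n\theta/2}.$$
Lemma 1 applies with $R=\delta$ and $\alpha=\theta^2/2$. ∎

*Proof of Theorem 2.* The group $A_g$ is finitely generated and abelian. It therefore has a homomorphism to a finite abelian group $A$, with $|A|\ge2$, that is injective on the finitely many values of $\bar g$. Let $a_k(x_k)\in A$ be the image of $[x_k]$.

Let $G$ be an $\ell\times n$ matrix with independent uniform entries in $\mathbb Z_{|A|}$, and put $M_k=G\,a_k(X_k^n)\in A^\ell$. For nonzero $d\in A^n$, the entries of $Gd$ are independent and uniform on a nontrivial subgroup. Hence $\mathsf P\{Gd=0\}\le2^{-\ell}$.

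Let the inputs be i.i.d., and fix $\eta>0$. With probability tending to one, $\bar S^n$ lies in a list, determined by $Y^n$, of at most $e^{n(H(\bar S|Y)+\eta)}$ sequences. Take $\ell=\lceil n(H(\bar S|Y)+2\eta)/\log 2\rceil$. By the union bound, there is a fixed $G$ for which $\bar S^n$ is recovered from $(Y^n,M_1+M_2)$ with vanishing error probability.

For independent uniform inputs, the values of $M_k$ partition $\mathcal X_k^n$ into at most $|A|^\ell$ cells. With probability at least $\frac12$, both inputs fall in cells of size at least $|\mathcal X_k|^n/(4|A|^\ell)$. Some pair of such cells thus has conditional error probability at most twice the overall one. Use these cells as codebooks and let $\eta\to0$. This proves the theorem with $K_g=2\log_2|A|$. ∎

## III. Distributed Source Coding with Side Information

Now let $(X_1,X_2,Y)$ be a discrete memoryless source with law
$$p(x_1,x_2)\,V(y|g(x_1,x_2)),$$
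so that $Y$ is $g$-side information in the sense of [1]. Put $p_{\min}=\min p(x_1,x_2)$. Encoder $k$ observes $X_k^n$. The decoder observes $Y^n$ and must output $f(X_1^n,X_2^n)$.

**Definition 4 (Codes and protocols).** We consider three models, each with common randomness allowed.

- In a *code* of sum rate $R=R_1+R_2$, encoder $k$ sends the decoder one of at most $e^{nR_k}$ messages.
- In a *classical protocol* of rate $R$, the three terminals broadcast messages for any number of rounds. For each value of the randomness there are at most $e^{nR}$ transcripts.
- In a *quantum protocol* of rate $R$, the three terminals have no prior entanglement. They send one another at most $nR/\log2$ qubits according to a fixed schedule.

Let $R^*$ and $R^*_{\rm q}$ be the infima of the rates at which codes and quantum protocols, respectively, attain $P_c\to1$ along a sequence of lengths $n\to\infty$.

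### A. Main results

**Theorem 3 (Source coding converse).** *Let $c_g$ be the constant of Theorem 1, and let $0\le R<c_g\,p_{\min}Z(V)$. There is $E>0$ such that every code, classical protocol or quantum protocol of length $n$ and rate $R$ has $P_c\le e^{-nE}$.*

**Theorem 4 (Source coding achievability).** *For every source distribution $p$:*

*(a) If $f$ is a function of $\bar g$, then $R^*\le K_gH(\bar S|Y)$.*

*(b) For every function $f$ of $g$ and for $V=V_\epsilon$, we have $R^*_{\rm q}=O(\sqrt\epsilon\log(1/\epsilon))$. The implied constant depends only on the alphabets.*

Taking $f=g$ and considering $V_\epsilon$ as $\epsilon\to0$, we obtain the following characterization.

**Corollary 2.** *For $f=g$, the following are equivalent.*

1. *The function $g$ is abelian.*
2. *There is a constant $K$ such that $R^*\le K\,H(S|Y)$ for all $p$ and $V$.*
3. *For some full-support $p$, we have $R^*=o(\sqrt\epsilon)$ under $V_\epsilon$.*

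**Remark 2.** A single encoder that sees both sources needs rate $H(S|Y)$. For a non-abelian $g$ and a full-support source, separating the encoders multiplies this rate by at least a constant times $1/(\sqrt\epsilon\log(1/\epsilon))$. Feedback from the decoder does not remove this factor, when its rate is counted.

**Remark 3.** If $p$ has full support and $f$ is not a function of $\bar g$, then $R_{\rm q}^*=\epsilon^{1/2+o(1)}$ under $V_\epsilon$. The exponent $\frac12$ is thus the best possible for the class of protocols covered by Theorem 3.

### B. Examples

**Example 5.** Let $X_1,X_2$ be independent and uniform on a group of order six. Let $f=g$ be their product and let $V=V_\epsilon$. All joint entropies of $(X_1,X_2,S,Y)$ are the same for $\mathbb Z_6$ and for $S_3$. Nevertheless, $R^*=O(\epsilon\log(1/\epsilon))$ for the first group and $R^*=\Omega(\sqrt\epsilon)$ for the second.

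**Example 6.** Let $V$ erase each symbol with probability $\epsilon$. If $f$ is not a function of $\bar g$, then $Z(V)=\epsilon$, and Theorem 3 gives only a linear bound. For protocols this is tight up to a logarithm, since the decoder can announce the erased positions and ask for the inputs there.

### C. Proofs

*Proof of Theorem 3.* Fix the classical randomness. In each of the three models, the output distribution has the form
$$\mathsf P\{\hat F^n=z^n\mid x_1^n,x_2^n,y^n\}=\sum_{m}\phi_m(x_1^n)\,\psi_m(x_2^n)\,\chi_m(y^n,z^n), \tag{5}$$
with at most $e^{2nR}$ terms and with all factors of modulus at most one.

In the classical models, $m$ is the transcript. The inputs that produce a given transcript form a product set, which gives (5).

In the quantum model, (5) is the Yao–Kremer decomposition [19]. Defer all measurements. After $j$ qubits have been sent, the state is a sum of $2^j$ product vectors. Each factor has norm at most one and depends only on the input of its own terminal. Indeed, sending one more qubit splits each term in two according to the basis value of that qubit. Expanding the probability of the decoder's final measurement gives $4^j$ terms of the stated form.

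Next write $p=\lambda\cdot\text{uniform}+(1-\lambda)p'$, where $\lambda=p_{\min}/\theta$ and $p'$ is a distribution. Generate the source by declaring each position *free* independently with probability $\lambda$. Draw the inputs uniformly at free positions and from $p'$ elsewhere.

At a free position, let $\tilde S_i$ be a $t$-perturbation of $S_i$. Elsewhere let $\tilde S_i=S_i$. Draw $Y_i$ from $V(\cdot|\tilde S_i)$, run the protocol, and put
$$\Psi(t)=\mathsf P\{\hat F^n=\gamma(\tilde S^n)\}.$$
Again $\Psi$ is a polynomial with $\Psi(0)=P_c$.

Condition on the classical randomness, on the set of free positions, and on all variables at the other positions. By (2), each term of (5) contributes an expression of the form (1) on the free positions. There $h(s^n)$ is the average of $\chi_m(Y^n,\gamma(s^n))$ over the channel outputs given $s^n$. Hence $|\Psi(t)|\le e^{2nR}$ for complex $|t|\le\kappa$.

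Now let $0\le t\le\kappa$. Given the inputs, the free set and $Y^n$, the estimate is independent of $\tilde S^n$. Each position is free and has $S_i=s$ with probability at least $\lambda\theta=p_{\min}$, independently of the others. By (3),
$$0\le\Psi(t)\le\big(1-p_{\min}\theta\,b(t)\big)^n\le e^{-np_{\min}\theta\,b(t)} .$$
Since $2R<p_{\min}\theta\kappa Z/6$, Lemma 1 applies with rate $2R$ and $\alpha=p_{\min}\theta$. ∎

*Proof of Theorem 4.* For (a), the encoders send the messages $M_1,M_2$ from the proof of Theorem 2.

For (b), the decoder keeps an estimate $\hat S^n$, initially $Y^n$, and removes its errors by distributed quantum search [20]. Consider a block of length $k\ge2$. The decoder passes an index register $i$, in superposition, through both encoders, who append $x_{1i}$ and $x_{2i}$. It applies a phase if $g(x_{1i},x_{2i})\ne\hat S_i$. A second pass erases the appended symbols. One such query costs $O(\log k)$ qubits.

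If exactly $w\ge1$ of $k$ items are marked and $w$ is known, exact amplitude amplification finds a marked item with certainty in $O(\sqrt{k/w})$ queries [21]. As in [22], run this search with the parameters $w,w-1,\dots,1$ in turn. After each run, the decoder requests both inputs at the index found and corrects its estimate there. If the block had at most $w$ errors, then at most $j$ remain before the run with parameter $j$, and none remain at the end. This routine costs $O(\sqrt{kw}\log k)$ qubits.

Put $\epsilon_j=4^{-j}\epsilon$, $m_j=\lceil4/\epsilon_j^2\rceil$, $k_0=1$ and $k_{j+1}=m_jk_j$. At stage $j+1$, apply the routine to each block of length $k_{j+1}$, with $w=\lceil2\epsilon_jk_{j+1}\rceil$.

We claim that after stage $j$, the blocks of length $k_j$ contain errors independently, each with probability at most $\epsilon_j$. This holds for $j=0$. A block can remain wrong after stage $j+1$ only if more than $2\epsilon_jm_j$ of its $m_j$ sub-blocks were wrong. By Chebyshev's inequality, this has probability at most $1/(\epsilon_jm_j)\le\epsilon_{j+1}$, which proves the claim.

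For $n=k_J$, the error probability after $J$ stages is at most $\epsilon_J$, which tends to zero. Since $\log k_{j+1}=O((j+1)(j+\log(1/\epsilon)))$, the rate is at most
$$\sum_{j\ge0}O\big(\sqrt{\epsilon_j}\,\log k_{j+1}\big)=O\big(\sqrt\epsilon\log(1/\epsilon)\big).\qquad∎$$

## IV. An Inequality for Non-Abelian Components

No channel appears in this section, and we write $x\in\mathcal X_1$ and $y\in\mathcal X_2$. Fix $q=2.02$. All $L^q$ spaces are complex and carry uniform probability measures on finite sets.

**Theorem 5.** *For every $g$ there is $\kappa\in(0,\frac12]$ such that*
$$\big\|T_\rho^{\otimes n}(\phi\otimes\psi)\big\|_2\le\|\phi\|_q\,\|\psi\|_q$$
*for all $n$, all $\phi:\mathcal X_1^n\to\mathbb C$ and $\psi:\mathcal X_2^n\to\mathbb C$, and all complex $\rho$ with $|\rho|\le1+\kappa$.*

The content of the theorem is that $|\rho|$ may exceed one. The non-abelian components of $\mathsf E[\phi\psi\mid S^n]$ can be amplified in every coordinate without losing the bound.

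We call a complex bilinear map $B$ from $L^q\times L^q$ to a Hilbert space a *contraction* if $\|B(\phi,\psi)\|\le\|\phi\|_q\|\psi\|_q$. The proof is an induction that uses only this property of the previous step.

### A. Nearly extremal vectors

**Lemma 2.** *Let $u,\xi\in L^q$ satisfy $\|u+\xi\|_q=\|u-\xi\|_q=1$, and put $\mu=1-\|u\|_q^q$. Then*

*(a) $\|\xi\|_q^q\le\mu$ and $\|u\|_q^2\le1-0.99\mu$;*

*(b) $\frac12\sum_\pm\|u\pm i\xi\|_q^2\le1+0.028\mu$;*

*(c) $\frac12\sum_\pm\|u\pm2\xi\|_q^2\le1+4\mu$.*

*Proof.* Put $a=q/2=1.01$ and $\eta=4(2^{a-1}-1)<0.028$. We first argue pointwise. Let $\sigma=|u|^2+|\xi|^2$ and $m(\omega)=\frac12\sum_\pm|u\pm\omega\xi|^q$. By convexity,
$$m(1)-|u|^q\ \ge\ \sigma^a-|u|^q\ \ge\ \sigma^{a-1}|\xi|^2\ \ge\ |\xi|^q. \tag{6}$$

The even Taylor coefficients of $(1+v)^a$ are nonnegative. Hence $\frac12\sum_\pm(1\pm v)^a\le1+(2^{a-1}-1)v^2$ for $|v|\le1$. For $|\omega|=1$ we have $|u\pm\omega\xi|^2=\sigma(1\pm v)$ with $\sigma v^2\le4|\xi|^2$, so
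$$m(\omega)\le\sigma^a+\eta\,\sigma^{a-1}|\xi|^2. \tag{7}$$
Together, (6) and (7) give $m(i)\le m(1)+\eta\,(m(1)-|u|^q)$.

Now apply (7) to the pair $(u,2\xi)$, and use $|u|^2+4|\xi|^2\le4\sigma$ and the mean value theorem. This gives
$$m(2)-|u|^q\le4^a(a+\eta)\,\sigma^{a-1}|\xi|^2\le5\,\big(m(1)-|u|^q\big).$$
Integrate these inequalities, noting that $\mathsf E\,m(1)=1$. The claims follow from the concavity of $v\mapsto v^{2/q}$ and from $0.99\le2/q\le1$. ∎

The next lemma shows that two nearly extremal pairs can have nearly the same image only if they agree up to phases, as far as $B$ can tell.

**Lemma 3.** *Let $B$ be a contraction. Let $\phi_x,\psi_y$ be unit vectors with $\|B(\phi_x,\psi_y)\|^2\ge1-\Delta$ for all $x,y$. Suppose that*
$$\|B(\phi_x,\psi_y)-B(\phi_{x'},\psi_{y'})\|^2\le\Delta$$
*for some $x,y,x',y'$. Then there is $\omega$ with $|\omega|=1$ such that, for all $x''$ and $y''$,*
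$$\|B(\phi_x-\omega\phi_{x'},\psi_{y''})\|\le5\sqrt\Delta,\qquad\|B(\phi_{x''},\psi_y-\bar\omega\psi_{y'})\|\le5\sqrt\Delta .$$

*Proof.* For $|\omega|=1$, define $u,\xi,v,\zeta$ by
$$\phi_x=u+\xi,\quad\omega\phi_{x'}=u-\xi,\qquad\psi_y=v+\zeta,\quad\bar\omega\psi_{y'}=v-\zeta .$$
Replacing $\omega$ by $-\omega$ exchanges $u$ and $\xi$, and so changes the sign of $\|u+i\xi\|_q-\|u-i\xi\|_q$. By continuity, we can choose $\omega$ so that
$$\|u+i\xi\|_q=\|u-i\xi\|_q\quad\text{and}\quad\|\xi\|_q\le\|u\|_q . \tag{8}$$

Let $\mu=1-\|u\|_q^q$, $\nu=1-\|v\|_q^q$ and $M=\max\{\mu,\nu\}$. We first show that $M\le4\Delta$. Write
$$b_{00}=B(u,v),\quad b_{10}=B(\xi,v),\quad b_{01}=B(u,\zeta),\quad b_{11}=B(\xi,\zeta).$$
Averaging $\|B(u\pm\xi,v\pm\zeta)\|^2$ over the four choices of sign gives
$$\|b_{00}\|^2+\|b_{10}\|^2+\|b_{01}\|^2+\|b_{11}\|^2\ge1-\Delta. \tag{9}$$
The two vectors assumed to be close are $(b_{00}+b_{11})\pm(b_{10}+b_{01})$. Hence
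$$\|b_{10}+b_{01}\|^2\le\tfrac14\Delta,\qquad\|b_{00}+b_{11}\|^2\ge1-\tfrac54\Delta. \tag{10}$$

We also have $B(u\pm i\xi,v\mp i\zeta)=(b_{00}+b_{11})\pm i(b_{10}-b_{01})$. Average the squared norms of these two vectors. By (8) and Lemma 2(b),
$$\|b_{00}+b_{11}\|^2+\|b_{10}-b_{01}\|^2\le(1+0.028\mu)(1+0.028\nu)\le1+0.06M .$$
With (10) and the parallelogram law, this gives
$$\|b_{10}\|^2+\|b_{01}\|^2\le0.03M+\tfrac34\Delta .$$

Lemma 2(a) gives $\|b_{00}\|^2\le1-0.99M$. Together with (8), it also gives $\|\xi\|_q^q\le\min\{M,\frac12\}$ and $\|\zeta\|_q^q\le M$. Therefore
$$\|b_{11}\|^2\le\big(M\min\{M,\tfrac12\}\big)^{2/q}\le2^{1-4/q}M\le0.51M .$$
Substituting these three bounds in (9), we get $0.45M\le1.75\Delta$. Thus $M\le4\Delta$.

Finally, for any $y''$, the hypothesis and Lemma 2(c) give
$$\|B(u,\psi_{y''})\|^2+\|B(\xi,\psi_{y''})\|^2\ge1-\Delta,$$
$$\|B(u,\psi_{y''})\|^2+4\|B(\xi,\psi_{y''})\|^2\le1+16\Delta .$$
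Subtracting, we find $\|B(2\xi,\psi_{y''})\|^2\le\frac{68}3\Delta\le25\Delta$. The same argument applies to $\zeta$. ∎

### B. Tensorization

The operators $\Pi$ and $\bar\Pi$ act in the obvious way on Hilbert-space-valued functions of $(x,y)$.

**Lemma 4.** *For every $g$ there is $L>0$ with the following property. For every contraction $B$ and all families $(\phi_x)$ and $(\psi_y)$, the function $w(x,y)=B(\phi_x,\psi_y)$ satisfies*
$$\mathsf E\|\Pi w\|^2+\frac1L\,\mathsf E\|(\Pi-\bar\Pi)w\|^2\le\big(\mathsf E\|\phi_x\|_q^q\big)^{2/q}\big(\mathsf E\|\psi_y\|_q^q\big)^{2/q}.$$

*Proof.* All implied constants depend only on $g$. Put $\alpha_x=\|\phi_x\|_q$ and $\beta_y=\|\psi_y\|_q$. By homogeneity, assume $\mathsf E\alpha^q=\mathsf E\beta^q=1$. The deficit $D=1-\mathsf E\|\Pi w\|^2$ is a sum of three nonnegative terms:
$$D=\big(1-\mathsf E\alpha^2\,\mathsf E\beta^2\big)+\mathsf E\big[\alpha^2\beta^2-\|w\|^2\big]+\mathsf E\|w-\Pi w\|^2. \tag{11}$$
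We must show that $\mathsf E\|(\Pi-\bar\Pi)w\|^2=O(D)$. The left side is at most one, so we may assume that $D$ is small.

There is $c>0$ such that $\frac2q(v^q-1)-(v^2-1)\ge c(v-1)^2$ for all $v\ge0$. Indeed, the left side has a nondegenerate zero minimum at $v=1$, is positive elsewhere, and grows faster than $v^2$. The first term of (11) therefore shows that all $\alpha_x$ and $\beta_y$ equal $1+O(\sqrt D)$.

Let $w^\circ(x,y)=w(x,y)/(\alpha_x\beta_y)$, so that $w^\circ=w+O(\sqrt D)$. The second term of (11) gives $\|w^\circ\|^2\ge1-O(D)$ everywhere. The third gives
$$w^\circ(x,y)=w^\circ(x',y')+O(\sqrt D)\quad\text{for every collision.} \tag{12}$$
Thus Lemma 3 applies to every collision, with $\Delta=O(D)$. It shows that rows $x$ and $x'$ of $w^\circ$ agree up to a unimodular factor and an error $O(\sqrt D)$. The same holds for columns $y$ and $y'$.

For every collision, join $x$ to $x'$ and $y$ to $y'$. Choose a representative of each connected component, and let $\hat x$ and $\hat y$ be the representatives of $x$ and $y$. Following paths in these two graphs, we obtain unimodular numbers $\lambda_x$ and $\lambda'_y$ such that
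$$w^\circ(x,y)=\lambda_x\lambda'_y\,w^\circ(\hat x,\hat y)+O(\sqrt D)\quad\text{for all }x,y. \tag{13}$$
The two sides of a collision have the same representatives, and $\|w^\circ\|\ge\frac12$. So (12) and (13) give
$$\lambda_x\lambda'_y=\lambda_{x'}\lambda'_{y'}+O(\sqrt D)\quad\text{for every collision.} \tag{14}$$

Now suppose only that $\bar g(x,y)=\bar g(x',y')$. In the free abelian group on the generators, $[x]+[y]-[x']-[y']$ is then a sum of expressions of the same form that come from collisions. The number of summands can be bounded in terms of $g$.

The homomorphism that replaces each generator by its representative sends every summand to zero. Hence $(x,y)$ and $(x',y')$ have the same representatives. The homomorphism to the unit circle given by $\lambda$ and $\lambda'$ sends every summand to $1+O(\sqrt D)$, by (14). Hence $\lambda_x\lambda'_y=\lambda_{x'}\lambda'_{y'}+O(\sqrt D)$.

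By (13), $w(x,y)=w(x',y')+O(\sqrt D)$ whenever $\bar g(x,y)=\bar g(x',y')$. Therefore
$$\mathsf E\|(\Pi-\bar\Pi)w\|^2\le\mathsf E\|w-\bar\Pi w\|^2=O(D).\qquad∎$$

*Proof of Theorem 5.* Choose $\kappa\in(0,\frac12]$ with $(1+\kappa)^2\le1+1/L$. We show by induction that $B_n(\phi,\psi)=T_\rho^{\otimes n}(\phi\otimes\psi)$ is a contraction. For $n=0$ it is multiplication of scalars.

For functions $\phi,\psi$ of $n+1$ coordinates, let $\phi_x,\psi_y$ be obtained by fixing the first coordinate. Put $w(x,y)=B_n(\phi_x,\psi_y)$. Then $B_{n+1}(\phi,\psi)=T_\rho w$. Since $\bar\Pi$ and $\Pi-\bar\Pi$ are projections with orthogonal ranges,
$$\|B_{n+1}(\phi,\psi)\|_2^2=\mathsf E\|\Pi w\|^2+(|\rho|^2-1)\,\mathsf E\|(\Pi-\bar\Pi)w\|^2 .$$
By Lemma 4 applied to $B_n$, this is at most $\|\phi\|_q^2\|\psi\|_q^2$. ∎

## V. Discussions

The duality of [1] describes what an efficient computation code gives up. Our results describe which functions admit efficient codes at low noise. A match between the channel and the function is not sufficient. The target must be determined by an abelian sum that the noiseless channel reveals, and no nonlinear construction avoids this requirement.

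Three questions remain open.

First, we have not determined the order of $\delta^*$ or $R^*$ for classical codes in the non-abelian case. We know no classical code for the product in $S_3$ whose cost tends to zero with $\epsilon$, and the cost may well stay bounded away from zero. By Theorem 4(b), a proof of this for $R^*$ must use some property that quantum protocols lack.

Second, for erasure noise Theorems 1 and 3 give only a linear bound. Example 6 shows that little more holds for interactive protocols, but a stronger bound may hold for codes.

Third, Lemma 3 is bilinear. An extension to three or more encoders by this method would need a multilinear version of it.
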